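\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{\bf Sparse phase retrieval\\ under a nearly optimal coherence condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper asks how many nonzero entries a vector of dimension $n$ may have if it is to be recovered from quadratic measurements of mutual coherence $\mu$. Valid earlier guarantees stop at the order $\mu^{-1/2}$. We reach the order $1/(\mu\log^2 n)$ for all real measurement systems, supports and magnitudes, after excluding a small fraction of the sign patterns. The method solves a sequence of second-order cone programs. If the lifted columns have balanced norms, one semidefinite program reaches the order $1/(\mu\log n)$, also for complex signals. Both methods are stable under noise. Conversely, no method can exceed the order $1/\mu$, and none can exceed the order $\mu^{-1/2}$ for all sign patterns. The latter result disproves the recovery theorem of Lauer and Ohlsson, which ours replace.
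\end{abstract}

\section{Introduction}

In phase retrieval, a signal $\g x_0$ of $\R^n$ or $\C^n$ is observed through intensities $y_i=|\g q_i^H\g x_0|^2$ or, more generally, through Hermitian forms $y_i=\g x_0^H\g Q_i\g x_0$, $i=1,\dots,N$. These data depend linearly on $\g x_0\g x_0^H$, through a lifted matrix $\g A$. The mutual coherence $\mu$ of $\g A$ can be computed for any given measurement system, so a recovery condition based on $\mu$ can be checked. Here, we determine, up to logarithmic factors, the largest number $k$ of nonzero entries that such a condition can allow.

\paragraph{Related work.}
The coherence bound for basis pursuit \cite{DE03} applies to the lifted vector. In the real case, it guarantees recovery when
\begin{equation}\label{eq:known}
 k(k+1)<1+1/\mu .
\end{equation}
The conditions for lifted convex programs in \cite{OYDS11} and \cite[Theorem~8]{QBP} come from the same argument and also require $k=O(\mu^{-1/2})$. Lauer and Ohlsson \cite[Theorem~2]{LO14} state that a group-sparse relaxation recovers every real signal with
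\begin{equation}\label{eq:LO}
 k<\frac{1}{2\sqrt n}\sqrt{1+\frac1{\mu^2}},
\end{equation}
and their Theorem~4 is the complex version, with $2n$ in place of $n$. Both rest on \cite[Lemma~2]{LO13}, whose proof bounds the square of a sum by the sum of the squares. We give counterexamples to both theorems. To our knowledge, $\mu^{-1/2}$ is thus the best valid order so far.

For Gaussian vectors $\g q_i$, $N\gtrsim k^2\log n$ measurements suffice \cite{LV13}, and fewer for signals with dominant entries \cite{Cosse24,XZW25}. Specially constructed vectors do better \cite{BR15}. These results use the law or the structure of the $\g q_i$ and do not apply to a given incoherent system.

In linear problems, random signs are a classical way to weaken coherence conditions \cite{SV07,Tropp08,CP09,Schnass18}. We borrow this signal model, but the results do not transfer. The lifted support is a product set, its roughly $k^2/2$ signs are generated by $k$ bits, and the corresponding columns of $\g A$ can be linearly dependent in the range that we consider.

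\paragraph{Contribution.}
Let $L=\log(n/\delta)$. For every support and all magnitudes, we prove exact and stable recovery of all but a fraction $\delta$ of the sign patterns in two settings.
\begin{itemize}
\item For real signals, the condition is $k\le c/(\mu L^2)$, with no other assumption on $\g A$ (Theorems~\ref{thm:real} and~\ref{thm:realnoise}). This nearly squares the sparsity allowed by \eqref{eq:known} and replaces the factor $\sqrt n$ of \eqref{eq:LO} by a squared logarithm.
\item For real or complex signals, a single convex program succeeds if $k\le c/(\kappa\mu L)$, where $\kappa$ is a ratio of column norms of $\g A$ (Theorems~\ref{thm:complex} and~\ref{thm:complexnoise}).
\end{itemize}
Some sign patterns must be excluded (Proposition~\ref{prop:worst}), and the order $1/\mu$ cannot be improved (Proposition~\ref{prop:average}). The gains concern orders of growth, and the constants are not optimized.

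\paragraph{Paper organization.}
Sections~\ref{sec:real} and~\ref{sec:complex} treat exact recovery of real and of complex signals. Noise is added in Sect.~\ref{sec:noise}, and Sect.~\ref{sec:limits} contains the converse results. The lemmas and the proof for the real case are in the appendices.

\paragraph{Notations.}
Vectors and matrices are in bold, and $\g A_j$ is the $j$th column of $\g A$. Thus $\g I_j$ is a coordinate vector. The all-ones vector is $\g 1$, and $\|\g u\|_J$ is the Euclidean norm of the entries of $\g u$ indexed by $J$. Scalar functions act entrywise on vectors. A power of two is a number $2^j$ with $j\in\mathbb Z$. The letters $c,C_0,C_1$ denote positive absolute constants. We always assume $n\ge2$, $1\le k\le n$ and $0<\delta\le1/2$, so that $L>1$.

\section{The real case}\label{sec:real}

\subsection{Lifting and signal model}

As in \cite{LO14}, let $\nu(\g x)=(x_ix_j)_{i\le j}\in\R^M$, with $M=n(n+1)/2$, and write the measurements as $\g y=\g A\nu(\g x_0)$. We denote lifted indexes by $\alpha=ij$ and call them diagonal if $i=j$. The columns of $\g A$ are assumed to be nonzero, so that the coherence is defined.

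\begin{definition}\label{def:mu}
Let $\g W$ be the diagonal matrix with entries $w_\alpha=\|\g A_\alpha\|_2$, and let $\g B=\g A\g W^{-1}$ and $\g E=\g B^T\g B-\g I$. The mutual coherence of $\g A$ is $\mu=\max_{\alpha,\beta}|E_{\alpha\beta}|$.
\end{definition}

Fix any vector $\g x^\circ$ whose support $S$ has at most $k$ elements. The signal is
$$
 \g x_0=\diag(\g s)\,\g x^\circ,\qquad \g s\mbox{ uniform on }\{-1,1\}^n ,
$$
and the probabilities in all theorems refer to $\g s$ alone. Equivalently, an arbitrary fixed signal is measured through one known random sign mask, which does not change $\mu$. Our target is $\g z=\g W\nu(\g x_0)$, which satisfies $\g y=\g B\g z$.

\subsection{Convex subproblems}

The outer loop is iterative thresholding with a decreasing threshold, as in the linear case \cite{BD09,Maleki09}. Before each thresholding, we fit a rank-one model to the large entries. The fit is convex in the logarithms of the magnitudes, a change of variables familiar from rank-one factorization \cite{HOS20}. Set
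$$
 R=\lceil\log_2(2k)\rceil,\quad \gamma=10^{-4},\quad \eta=\gamma/R,\quad
 \theta_r=2+r/R,\quad \Delta_r=\max\{2^{-r}k,\sqrt k\}.
$$
Let $\omega_r$ be the continuous function that is $0$ below $\theta_r+\frac1{3R}$, is $1$ above $\theta_r+\frac2{3R}$, and is affine in between. Fix once and for all a $C^2$ function $\psi$ on $[0,\infty)$ such that $0\le\psi(t)\le t$, $\psi(t)=0$ for $t\le4$, and $\psi(t)=t$ for $t\ge5$. For $\g u\in\R^n$, let $m_{ij}(\g u)=w_{ij}\exp(u_i+u_j)$.

\begin{definition}[Denoising map]\label{def:denoise}
For $\tilde{\g z}\in\R^M$, the vector $\mathcal T(\tilde{\g z})$ is computed as follows.
\begin{enumerate}
\item Let $F=\{\alpha:|\tilde z_\alpha|\ge1\}$ and choose $\g u^0$ in the polyhedron
$$
 K=\{\g u\in\R^n:\ |\tilde z_\alpha|-\eta\le m_\alpha(\g u)\le|\tilde z_\alpha|+\eta,\ \forall\alpha\in F\}.
$$
If $K$ is empty, return $\g 0$.
\item For $r=0,\dots,R-1$, let $\g b=\g m(\g u^r)$, $F_r=\{\alpha\in F:b_\alpha\ge\theta_r+2\eta\}$ and $h_\alpha(\g u)=b_\alpha\log(m_\alpha(\g u)/b_\alpha)$, and compute
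\begin{align}\label{eq:socp}
 \g u^{r+1}\in\arg\min_{\g u\in K}\ &\sum_{\alpha\in F_r}\omega_r(b_\alpha)\big(b_\alpha+h_\alpha(\g u)-|\tilde z_\alpha|\big)^2\\
 \mbox{s.t.}\ &\|\g h(\g u)\|_{F_r}\le2\Delta_r.\nonumber
\end{align}
\item Return $\sign(\tilde z_\alpha)\,\psi(m_\alpha(\g u^R))$ for $\alpha\in F$, and $0$ for $\alpha\notin F$.
\end{enumerate}
\end{definition}

Since $\g h$ is affine, \eqref{eq:socp} is a second-order cone program in $n$ variables, namely a Gauss--Newton step with a trust region. The point $\g u^r$ is feasible. The minimum is attained because $(u_i+u_j)_{ij\in F}$ ranges over a compact set.

Let $\tau_0$ be the least power of two not smaller than $2\|\g B^T\g y\|_\infty$, and let $\tau_{t+1}=\tau_t/2$. Starting from $\hat{\g z}^0=\g 0$, the method iterates
\begin{equation}\label{eq:iter}
 \g z^{t+1}=\hat{\g z}^t+\g B^T(\g y-\g B\hat{\g z}^t),\qquad
 \hat{\g z}^{t+1}=\tau_{t+1}\,\mathcal T(\g z^{t+1}/\tau_{t+1}).
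\end{equation}
If the lower bound defining $\tau_0$ is zero, all iterates are set to $\g 0$.

\subsection{Analysis}

Our main result is the following (see Appendix~\ref{sec:proofs} for the proof).

\begin{theorem}\label{thm:real}
Let $\g x^\circ\in\R^n$ have at most $k$ nonzero entries. If
\begin{equation}\label{eq:condreal}
 k\le\frac{c}{\mu\log^2(n/\delta)},
\end{equation}
then, with probability at least $1-\delta$, the iterates \eqref{eq:iter} satisfy
$$
 \|\g z^t-\g W\nu(\g x_0)\|_\infty\le2^{-t}\|\g W\nu(\g x_0)\|_\infty,\qquad\forall t\ge1 .
$$
In particular, $\g W^{-1}\g z^t$ converges linearly to $\nu(\g x_0)$, which determines $\pm\g x_0$.
\end{theorem}

The bound \eqref{eq:known} arises from expanding the residual over about $k^2$ coordinate vectors, each of which contributes an interference $\mu$. With random signs, any fixed family of polynomially many normalized vectors has interference at most $\mu$ times a logarithmic factor (Lemma~\ref{lem:chaos}). The map $\mathcal T$ is built so that the residual is a combination of such vectors with total weight $O(k)$, although it depends on the signs (Lemma~\ref{lem:denoise}).

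\section{The complex case}\label{sec:complex}

\subsection{Convex relaxation}

We identify a Hermitian matrix $\g X$ with the real vector of its coordinates $X_{ii}$, $\sqrt2\Re(X_{ij})$ and $\sqrt2\Im(X_{ij})$, $i<j$. Thus $\langle\g X,\g Y\rangle=\tr(\g X\g Y)$ and $\|\g X\|_2$ is the Frobenius norm. Let $\g A$ be the matrix of $\g X\mapsto(\tr(\g Q_i\g X))_i$, and let $\g W,\g B,\g E,\mu$ be as in Definition~\ref{def:mu}. These matrices act on coordinates. Up to column scalings and the removal of identically zero columns, $\g A$ is the matrix $\tilde{\g A}$ of \cite{LO14}. Everything below also holds for real signals, without the imaginary coordinates.

Rescale the data so that $\min_\alpha w_\alpha=1$, and define
$$
 \kappa=\max\{w_\alpha:\ \alpha\mbox{ is not diagonal}\}.
$$
We impose no upper bound on the diagonal weights, because they are necessarily large for incoherent rank-one measurements. Consider the following weighted version of the program of \cite{OYDS11,LV13}:
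\begin{align}\label{eq:sdp}
 \min_{\g X\succeq0}\ &\Phi(\g X)=\sum_{i,j}|X_{ij}|+\sum_j(k+w_{jj})X_{jj}\\
 \mbox{s.t.}\ &\g A\g X=\g y.\nonumber
\end{align}

\subsection{Analysis}

\begin{theorem}\label{thm:complex}
Let $\g x^\circ\in\C^n$ have at most $k$ nonzero entries. If
\begin{equation}\label{eq:condcomplex}
 k\le\frac{c}{\kappa\,\mu\log(n/\delta)},
\end{equation}
then, with probability at least $1-\delta$, the only solution to \eqref{eq:sdp} is $\g X_0=\g x_0\g x_0^H$.
\end{theorem}

By conditioning, the theorem also covers independent uniform phases. The shape of the dual certificate below follows \cite{LV13}, and its construction by a Neumann series is in the style of \cite{CR09}. In those works the randomness lies in the measurements.

\begin{proof}
The case $\g x^\circ=\g 0$ is trivial, so let $\g x=\g x_0/\|\g x_0\|_2$. Let $\g P_S$ be the coordinate projector onto $S$ and $\g\Pi=\g P_S-\g x\g x^H$. In the lifted space, let $\g P_d$, $\g P_o$ and $\g P_c$ project onto the diagonal coordinates in $S\times S$, the other coordinates in $S\times S$, and the coordinates outside $S\times S$, respectively.

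\emph{Step 1: a small family of vectors.}
The orthogonal projector onto the matrices $\g x\g h^H+\g h\g x^H$ with $\g h$ supported on $S$ is
$$
 \g P_T\g Z=\g P_S\g Z\g P_S-\g\Pi\g Z\g\Pi=\g x\g h^H+\g h\g x^H,\qquad \g h=(\g P_S-\tfrac12\g x\g x^H)\g Z\g x .
$$
Let $\g b_l$ range over the at most $2k$ vectors $\g I_j$ and $\im\g I_j$, $j\in S$, and let $\g T_l=\g x\g b_l^H+\g b_l\g x^H$. We have $\langle\g T_l,\g Z\rangle=2\Re(\g b_l^H\g Z\g x)$ and $\|\g h\|_2\le\|\g P_S\g Z\g x\|_2$. Expanding $\g h$ over the $\g b_l$ with real coefficients gives
\begin{equation}\label{eq:PT}
 \g P_T\g Z=\sum_lt_l\g T_l,\qquad\sum_l|t_l|\le\sqrt{2k}\,\|\g h\|_2\le k\max_l|\langle\g T_l,\g Z\rangle| .
\end{equation}
Let $\G$ consist of the $\g I_j\g I_j^T$ for $j\in S$, the $\g W^{-1}\g T_l$, and the $\kappa^{-1}\g W\g P_o\g T_l$. Define
$$
 [\g\xi]=\max_{\g g\in\G}|\langle\g g,\g\xi\rangle|,\qquad \g\Gamma=\g P_d+\g W^{-1}\g P_T\g W\g P_o .
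$$
By \eqref{eq:PT} and $\kappa\ge1$, for every $\g\xi$,
\begin{equation}\label{eq:Gamma}
 \g\Gamma\g\xi\mbox{ and }\g\Gamma^T\g\xi\mbox{ are of the form }\sum_{\g g\in\G}t_{\g g}\,\g g\mbox{ with }\sum_{\g g\in\G}|t_{\g g}|\le2\kappa k[\g\xi].
\end{equation}
Let $\sigma_j=x_j/|x_j|$ on $S$ and $\sigma_j=0$ elsewhere, and set
$$
 \g V=\g\sigma\g\sigma^H+k\g x\g x^H+\sum_{j\in S}w_{jj}\g I_j\g I_j^T,\qquad\g p_0=\g W^{-1}\g V .
$$

We now use the notation of Lemma~\ref{lem:chaos} in Appendix~\ref{sec:lemmas}. Each $\g g\in\G$ equals $\pm\g D\g f$, where $\g f$ does not depend on $\g s$, has order at most $1$, and satisfies $\|\g f\|_\diamond\le4$. Likewise, $\g p_0=\g D\g f$ for a fixed $\g f$ with $\|\g f\|_\diamond\le5k$. Apply the lemma to these vectors and to the coordinate vectors, and let $\lambda=20C_0\mu L$. With probability at least $1-\delta$, for all $\g g\in\G$,
\begin{equation}\label{eq:event}
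 [\g E\g g]\le\lambda,\quad\|\g E\g g\|_\infty\le\lambda/\sqrt L,\quad[\g E\g p_0]\le\lambda k\sqrt L,\quad\|\g E\g p_0\|_\infty\le\lambda k .
\end{equation}
We work on this event. For $c$ small enough, \eqref{eq:condcomplex} gives $\kappa k\lambda\le1/8$.

\emph{Step 2: the certificate.}
Let $\g p_{j+1}=-\g\Gamma\g E\g p_j$. By \eqref{eq:Gamma} and \eqref{eq:event},
$$
 [\g E\g p_{j+1}]\le\frac{[\g E\g p_j]}4,\qquad\|\g E\g p_{j+1}\|_\infty\le\frac{[\g E\g p_j]}{4\sqrt L}\le4^{-j-1}\lambda k .
$$
Thus $\g p=\sum_{j\ge0}\g p_j$ converges, and $\g\xi=\g E\g p$ satisfies $\g p=\g p_0-\g\Gamma\g\xi$ and $\|\g\xi\|_\infty\le1/(4\kappa)$. Let $\g Z=\g W\g P_o\g\xi$. As $S\times S$ carries at most $k^2$ coordinates, $\|\g Z\|_2\le k/4$. Define
$$
 \g Y=\g A^T\g B\g p=\g W(\g p+\g\xi)=\g V+\g\Pi\g Z\g\Pi+\g W\g P_c\g\xi .
$$
The vector $\g p$ is supported on $S\times S$, and $\|\g p\|_2\le5k+\sqrt k/4+k/4\le6k$. Hence
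\begin{equation}\label{eq:Bp}
 \|\g B\g p\|_2^2=\|\g p\|_2^2+\langle\g p,\g\xi\rangle\le49k^2 .
\end{equation}

\emph{Step 3: optimality.}
For $\g X\succeq0$, let $\rho(\g X)=\sum_{(i,j)\notin S\times S}|X_{ij}|+\sum_{j\notin S}w_{jj}X_{jj}$. The definitions of $\Phi$ and $\g V$ give
$$
 \Phi(\g X)-\langle\g V,\g X\rangle\ge k\tr(\g\Pi\g X\g\Pi)+\rho(\g X).
$$
Moreover, $\langle\g\Pi\g Z\g\Pi,\g X\rangle\le\frac k4\tr(\g\Pi\g X\g\Pi)$. Since $\sqrt2(|\Re X_{ij}|+|\Im X_{ij}|)\le|X_{ij}|+|X_{ji}|$, we also have $\|\g W\g P_c\g X\|_1\le\kappa\rho(\g X)$. Therefore
\begin{equation}\label{eq:gap}
 \Phi(\g X)-\langle\g Y,\g X\rangle\ge\tfrac34\big(k\tr(\g\Pi\g X\g\Pi)+\rho(\g X)\big),\qquad\Phi(\g X_0)=\langle\g Y,\g X_0\rangle .
\end{equation}
A solution $\hat{\g X}$ satisfies $\Phi(\hat{\g X})\le\Phi(\g X_0)=\langle\g Y,\hat{\g X}\rangle$, because $\g Y$ is in the range of $\g A^T$. So \eqref{eq:gap} forces $\rho(\hat{\g X})=0$, $\g\Pi\hat{\g X}\g\Pi=\g 0$ and $\Phi(\hat{\g X})=\Phi(\g X_0)$. As $\hat{\g X}\succeq0$, the first two equalities make it a nonnegative multiple of $\g X_0$, and the third gives $\hat{\g X}=\g X_0$.
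\end{proof}

\section{Stable recovery from noisy measurements}\label{sec:noise}

We now add to $\g y$ an error $\g e$ with $\|\g e\|_2\le\varepsilon$, which may depend on the signal. The stability results of \cite{LO14} assume $k<(1+1/\mu)/(2n^2(n+1))$. Ours hold under the same conditions as exact recovery.

\subsection{Stability in the real case}

Only the thresholds change. Let $\tau_*$ be the least power of two not smaller than $4\varepsilon/\eta$, with $\tau_*=0$ if $\varepsilon=0$. Let $\tau_0$ be the least power of two not smaller than $2\|\g B^T\g y\|_\infty+4\varepsilon/\eta$, and let $\tau_{t+1}=\max\{\tau_t/2,\tau_*\}$.

\begin{theorem}\label{thm:realnoise}
Under the assumptions of Theorem~\ref{thm:real}, with probability at least $1-\delta$, the iterates \eqref{eq:iter} satisfy
$$
 \|\g z^t-\g W\nu(\g x_0)\|_\infty\le2^{-t}\|\g W\nu(\g x_0)\|_\infty+8\varepsilon
$$
for all $t\ge1$, all $\varepsilon\ge0$ and all $\g e$ with $\|\g e\|_2\le\varepsilon$.
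\end{theorem}

The proof is in Appendix~\ref{sec:proofs}.

\subsection{Stability in the complex case}

Replace the equality constraint of \eqref{eq:sdp} by $\|\g y-\g A\g X\|_2\le\varepsilon$.

\begin{theorem}\label{thm:complexnoise}
Under the assumptions of Theorem~\ref{thm:complex}, with probability at least $1-\delta$, for all $\varepsilon\ge0$ and all $\g e$ with $\|\g e\|_2\le\varepsilon$, every solution $\hat{\g X}$ satisfies
$$
 \|\g W(\hat{\g X}-\g X_0)\|_\infty\le9\varepsilon,\qquad\|\g W(\hat{\g X}-\g X_0)\|_2^2\le750\,\kappa k\,\varepsilon^2 .
$$
\end{theorem}

\begin{proof}
We keep the event and the notation of the previous proof. Let $\g d=\g W(\hat{\g X}-\g X_0)$, so that $\|\g B\g d\|_2\le2\varepsilon$. By \eqref{eq:gap}, the optimality of $\hat{\g X}$ and \eqref{eq:Bp},
$$
 k\tr(\g\Pi\hat{\g X}\g\Pi)+\rho(\hat{\g X})\le\tfrac43\langle\g Y,\g X_0-\hat{\g X}\rangle=-\tfrac43\langle\g B\g p,\g B\g d\rangle\le19k\varepsilon .
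$$
We have $\g d=\g\Gamma^T\g d+\g d'$ with $\g d'=\g W\g P_c\hat{\g X}+\g W\g P_o(\g\Pi\hat{\g X}\g\Pi)$, and
$$
 \|\g d'\|_1\le\kappa\rho(\hat{\g X})+\kappa k\|\g\Pi\hat{\g X}\g\Pi\|_2\le19\kappa k\varepsilon .
$$
Now use the identity $\g d=\g B^T\g B\g d-\g E\g\Gamma^T\g d-\g E\g d'$. For $\g g\in\G$, we have $\|\g B\g g\|_2^2\le16+\lambda\le25$. With \eqref{eq:Gamma}, \eqref{eq:event} and the symmetry of $\g E$, this yields
$$
 [\g d]\le10\varepsilon+\tfrac14[\g d]+\lambda\|\g d'\|_1,\qquad
 \|\g d\|_\infty\le2\varepsilon+\tfrac14[\g d]+\mu\|\g d'\|_1 .
$$
As $\mu\le\lambda\le1/(8\kappa k)$, we get $[\g d]\le17\varepsilon$ and then $\|\g d\|_\infty\le9\varepsilon$. Finally,
$$
 \|\g d\|_2^2=\langle\g d,\g\Gamma^T\g d\rangle+\langle\g d,\g d'\rangle\le2\kappa k[\g d]^2+\|\g d\|_\infty\|\g d'\|_1\le750\kappa k\varepsilon^2 ,
$$
as claimed.
\end{proof}

\section{Limits of coherence conditions}\label{sec:limits}

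We use the following completion of a real phase retrieval system. Let $\mathcal C$ be a set of nondiagonal indexes whose columns have coherence $\mu_0>0$. Append the measurement vectors $t(\g I_i+\g I_j)$ for all nondiagonal $ij\notin\mathcal C$, and $t^2\g I_j$ for all $j$. The new rows of $\g A$ vanish on $\mathcal C$. As $t\to\infty$, the normalized columns outside $\mathcal C$ converge to distinct coordinate vectors supported on the new rows. So the completed system has coherence $\mu_0$ for large $t$.

\subsection{Recovery of all sign patterns}

\begin{proposition}\label{prop:worst}
For all $m\ge2$ and $n\ge2m$, there is a real phase retrieval system with $\mu=1/(m^2-1)$ for which two vectors $\g x\ne\pm\g x'$, each with $2m$ nonzero entries, have the same measurements.
\end{proposition}

\begin{proof}
Let $\g J=\g 1\g 1^T/m\in\R^{m\times m}$. Denote by $\g p_i$ and $\g r_i$ the columns of $\g I-\g J$ and $(\g I+\g J)^{1/2}$. Take the measurement vectors $(\g p_i,\g r_j,\g 0)$ and $(\g r_i,\g p_j,\g 0)$ for $1\le i,j\le m$. Let $\mathcal C$ be the set of the $m^2$ pairs with one index in each of the first two blocks. The Gram matrix of the corresponding columns is
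$$
 4(\g I-\g J)\otimes(\g I+\g J)+4(\g I+\g J)\otimes(\g I-\g J)=8(\g I-\g J\otimes\g J),
$$
so $\mu_0=1/(m^2-1)$. Complete the system as above. In every measurement vector, at least one of the first two blocks sums to zero. Hence $(\g 1,\g 1,\g 0)$ and $(\g 1,-\g 1,\g 0)$ have the same measurements.
\end{proof}

Thus, for recovery of all signals, the sparsity allowed by \eqref{eq:known} is optimal up to a factor of about two. Moreover, both vectors satisfy \eqref{eq:LO} when $16m^2n\le(m^2-1)^2$, for instance for $m=33$ and $n=66$. This contradicts \cite[Theorem~2]{LO14}.

For the complex case, also include $(\g p_i,\im\g r_j,\g 0)$, $(\g r_i,\im\g p_j,\g 0)$ and, in the completion, $t(\g I_i+\im\g I_j)$. The real and imaginary columns indexed by $\mathcal C$ have disjoint supports and equal Gram matrices, so $\mu$ is unchanged. Then $m=65$ and $n=130$ contradict \cite[Theorem~4]{LO14}.

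\subsection{Recovery of most sign patterns}

\begin{proposition}\label{prop:average}
Let $4\le k\le n$.
\begin{enumerate}
\item There are real symmetric matrices $\g Q_i$ with $\mu\le2/(k-1)$ such that, for every map $\g y\mapsto\hat{\g v}$ and every $\beta>0$, there is a vector $\g x^\circ$ with $k$ nonzero entries for which $\hat{\g v}=\nu(\g x_0)$ has probability at most $\beta$ in the noiseless case.
\item There is a real phase retrieval system with $\mu=1/(k-2)$ such that, for every map $(\g y,\varepsilon)\mapsto\hat{\g v}$ and all $\beta,C>0$, there are a vector $\g x^\circ$ with $k$ nonzero entries and an $\varepsilon>0$ for which the following event has probability at most $\beta$: $\|\g W(\hat{\g v}-\nu(\g x_0))\|_\infty\le C\varepsilon$ for all $\|\g e\|_2\le\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\g P=\g I-\g 1\g 1^T/m$ and $\Omega=\{\pm1,\pm3,\dots,\pm(2H-1)\}^m$. By repeatedly adding $2\cdot\g 1$, any point of $\Omega$ can be moved to a point of $\Omega$ with an entry equal to $2H-1$. Hence $|\g P\Omega|\le\frac m{2H}|\Omega|$. Take $H\ge m/\beta$. Since $\Omega$ is a disjoint union of orbits under sign changes, it suffices to show that the map succeeds on at most two points $\g v\in\Omega$ for each value of $\g P\g v$.

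For the first statement, let $m=k$, $\g x_0=(\g v,\g 0)$, and let $\g P'$ be block diagonal with blocks $\g P$ and $\g I$. Measure the coordinates of $\g P'\g x_0\g x_0^T\g P'$ in an orthonormal basis of the symmetric matrices. The cosines $g_{ij}$ between columns of $\g P'$ satisfy $|g_{ij}|\le1/(k-1)$ for $i\ne j$. The cosine between distinct lifted columns $ij$ and $i'j'$ is then at most $|g_{ii'}g_{jj'}+g_{ij'}g_{ji'}|\le2/(k-1)$ in absolute value. The data depend only on $\g P\g v$, while $\nu(\g x_0)$ determines $\pm\g v$, as required.

For the second statement, let $m=k-1$. Take the measurement vectors $(1,\g P_i,\g 0)$, $i\le m$, and $\mathcal C=\{1j:2\le j\le k\}$. Then $\mu_0=1/(k-2)$, and we complete the system. For $\g x_0=\pm(T,\g v/T,\g 0)$, uniformly over $\g v\in\Omega$,
$$
 \g A\nu(\g x_0)=T^2\g A_{11}+(2\g P\g v,\g 0)+O(T^{-2}).
$$
So an error of size $\varepsilon=O(T^{-2})$ makes $\g y$ a function of $\g P\g v$. The vectors $\g W\nu(\g x_0)$ for distinct $\g v$ are at $\ell_\infty$-distance at least $2\min_{\alpha\in\mathcal C}w_\alpha$, which exceeds $2C\varepsilon$ for large $T$. Hence the map succeeds on at most one $\g v$ for each value of $\g P\g v$.
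\end{proof}

\paragraph{Illustrative example.}
Small coherence is compatible with $N\ll n$. Take real standard Gaussian vectors and subtract intensities in pairs, as in \cite{CCG15}, so that $\g Q_i=\g q_{2i}\g q_{2i}^T-\g q_{2i-1}\g q_{2i-1}^T$. The orthonormal coordinates of $\g Q_i$ are centered and uncorrelated, with equal variances. For $N\gg\log^4n$, Gaussian hypercontractivity and a union bound give $\mu=O(N^{-1/2}\log^2n)$ and $\kappa=O(1)$ with high probability. Up to logarithms, the computed value of $\mu$ then certifies $k\sim N^{1/2}$ through our theorems, against $k\sim N^{1/4}$ through \eqref{eq:known}. The exponent $1/2$ is the one proved in \cite{LV13} from the Gaussian law, and we do not improve on it.

\section{Conclusions}

Mutual coherence guarantees the recovery of all sparse signals from quadratic measurements only up to a sparsity of order $\mu^{-1/2}$. Once a small fraction of the sign patterns is excluded, the order becomes $1/\mu$ up to logarithms, and it is attained stably by convex programming. Two questions remain open: whether the logarithms are needed, and whether the factor $\kappa$ can be removed for complex signals, as it is for real ones.

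\appendix

\section{Lemmas}\label{sec:lemmas}

The first lemma covers both the real and the complex case. Each diagonal pair carries one lifted index, and each other pair $\{i,j\}$ carries at most two. Let $\g D$ be the diagonal matrix with entry $s_is_j$ at the indexes carried by $\{i,j\}$. For a lifted vector $\g f$ with diagonal part $\g f_d$ and nondiagonal part $\g f_o$, let
$$
 \|\g f\|_\diamond=\|\g f_d\|_1+\|\g f_o\|_2 .
$$
The \emph{order} $o(\g f)$ is $0$ if $\g f$ has at most one nonzero entry. Otherwise, it is $1$ if all pairs in the support of $\g f$ have a common element, and $2$ if not.

\begin{lemma}\label{lem:chaos}
There is a constant $C_0\ge1$ with the following property. Given at most $n^{10}$ lifted vectors that do not depend on $\g s$, with probability at least $1-\delta$, all $\g f,\g f'$ among them satisfy
$$
 |\g f^T\g D\g E\g D\g f'|\le C_0\,\mu\,L^{(o(\g f)+o(\g f'))/2}\,\|\g f\|_\diamond\|\g f'\|_\diamond .
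$$
\end{lemma}

\begin{proof}
Let $Z=\g f^T\g D\g E\g D\g f'$. We first prove
\begin{equation}\label{eq:L2}
 (\mathbb EZ^2)^{1/2}\le8\mu\|\g f\|_\diamond\|\g f'\|_\diamond .
\end{equation}
If $\g f$ is a diagonal coordinate vector, the orthonormality of the $s_is_j$, $i<j$, bounds the left-hand side by $\mu(\|\g f'_d\|_1+\sqrt2\|\g f'_o\|_2)$. By symmetry and the triangle inequality, it remains to treat the case $\g f_d=\g f'_d=\g 0$.

Let $U_{ij}=U_{ji}$ be the sum of the $|f_\alpha|$ over the indexes carried by $\{i,j\}$, and define $\g U'$ from $\g f'$ in the same way. The Frobenius norms satisfy $\|\g U\|_{\rm F}\le2\|\g f\|_2$ and $\|\g U'\|_{\rm F}\le2\|\g f'\|_2$. Expand $Z$ in multilinear monomials of $\g s$. In absolute value,
\begin{itemize}
\item the constant term is at most $\mu\sum_{i<j}U_{ij}U'_{ij}$;
\item the coefficient of $s_is_j$ is at most $\mu((\g U\g U')_{ij}+(\g U\g U')_{ji})$;
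\item a coefficient of degree four is at most the sum of the six terms $\mu U_{ij}U'_{lm}$ given by the ordered splittings of its four indexes into two pairs.
\end{itemize}
There are no other terms. By Parseval's identity and the Cauchy--Schwarz inequality, $\mathbb EZ^2\le(\frac14+2+\frac64)\mu^2\|\g U\|_{\rm F}^2\|\g U'\|_{\rm F}^2$, which gives \eqref{eq:L2}.

The entries of $\g D\g f$ are a common monomial times polynomials of degree at most $o(\g f)$. Hence $|Z|$ is the absolute value of a polynomial of degree at most $q=o(\g f)+o(\g f')$. For such a polynomial, Bonami's hypercontractive inequality \cite[Theorem~9.21]{OD14} states that $(\mathbb E|Z|^p)^{1/p}\le(p-1)^{q/2}(\mathbb EZ^2)^{1/2}$ for all $p\ge2$. With $p=20L$, Markov's inequality gives
$$
 \mathbb P\big(|Z|>\mathrm e\,p^{q/2}(\mathbb EZ^2)^{1/2}\big)\le\mathrm e^{-p}\le\delta n^{-20}.
$$
A union bound over the at most $n^{20}$ pairs ends the proof.
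\end{proof}

The other lemmas concern the real case. By absorbing its signs into $\g s$, we may assume $\g x^\circ\ge\g 0$. For each power of two $\tau$, let $\g a^\tau=\g W\nu(\g x^\circ)/\tau$, so that $\g z=\tau\g D\g a^\tau$. For $\phi\in\{\omega_0,\dots,\omega_{R-1},\psi'\}$, define the subspace
$$
 V(\phi,\tau)=\Big\{\big(\phi(a^\tau_{ij})\,a^\tau_{ij}\,(v_i+v_j)\big)_{i\le j}:\ \g v\in\R^n\Big\}.
$$
It is supported on $S\times S$ and has dimension at most $k$. Let $\F$ consist of
\begin{itemize}
\item all coordinate vectors of $\R^M$;
\item for each distinct subspace $V(\phi,\tau)$, one orthonormal basis of its projection onto the nondiagonal coordinates;
\item all nonzero vectors $\g a^\tau-\psi(\g a^\tau)$, divided by their norm $\|\cdot\|_\diamond$.
\end{itemize}
This family does not depend on $\g s$ or on the noise, and $\|\g f\|_2\le\|\g f\|_\diamond=1$ for $\g f\in\F$. Let $\|\g g\|_\F$ be the least value of $\sum_{\g f}|t_{\g f}|$ over all expansions $\g g=\sum_{\g f\in\F}t_{\g f}\g f$.

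\begin{lemma}\label{lem:family}
We have $|\F|\le n^{10}$. Moreover, $\|\g a^\tau-\psi(\g a^\tau)\|_\F\le10k$, and $\|\g g\|_\F\le\sqrt{2k}\|\g g\|_2$ for all $\g g\in V(\phi,\tau)$.
\end{lemma}

\begin{proof}
Each of the at most $k^2$ nonzero entries of $\g a^\tau$ lies in $[2,5]$ for at most two values of $\tau$. If no entry lies in $[2,5]$, the subspaces and the normalized vector at scale $\tau$ depend only on the set $\{\alpha:a^\tau_\alpha>5\}$, which takes at most $k^2+1$ values. Since $R\le k$, we get $|\F|\le n^2+(3k^2+1)((R+1)k+1)\le13n^4\le n^{10}$.

The second claim holds because $\g a^\tau-\psi(\g a^\tau)$ is supported on $S\times S$ and has entries in $[0,5]$. For the third, $\g g$ lies in the span of at most $2k$ orthonormal members of $\F$: the chosen basis and the diagonal coordinate vectors in $S\times S$.
\end{proof}

\begin{lemma}\label{lem:denoise}
There is a constant $C_1\ge2$ with the following property. Let $\tau$ be a power of two and $\tilde{\g z}=\g D(\g a^\tau+\g\xi)$, where $\|\g\xi\|_\infty\le\eta$ and $|\g f^T\g\xi|\le\gamma$ for all $\g f\in\F$. Then $\mathcal T(\tilde{\g z})=\g D(\g a^\tau-\g g)$ with $\|\g g\|_\F\le C_1k$.
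\end{lemma}

\begin{proof}
Write $\g a=\g a^\tau$. For $\alpha\in F$, we have $a_\alpha\ge1-\eta$, $|\tilde z_\alpha|=a_\alpha+\xi_\alpha$ and $\sign(\tilde z_\alpha)=D_{\alpha\alpha}$. Let $u^*_j=\log(x^\circ_j/\sqrt\tau)$ on $S$ and $u^*_j=0$ elsewhere. Then $m_\alpha(\g u^*)=a_\alpha$ on $F$, so $\g u^*\in K$. For any $\g u,\g u'\in K$ and $\alpha\in F$, we have $|m_\alpha(\g u)-m_\alpha(\g u')|\le2\eta$. We will use that, for numbers $p,q,b\ge1$ within $2\eta$ of one another,
\begin{equation}\label{eq:elem}
 \tfrac12|p-q|\le|b\log(p/q)|\le2|p-q|,\qquad|p-q-q\log(p/q)|\le(p-q)^2 .
\end{equation}

Let $J_r=\{\alpha:a_\alpha\ge\theta_r\}\subseteq F$. We prove by induction that
\begin{equation}\label{eq:inner}
 \|\g m(\g u^r)-\g a\|_{J_r}\le\Delta_r,\qquad r=0,\dots,R .
\end{equation}
This holds for $r=0$, since $|J_0|\le k^2$ and $2\eta\le1$. Assume it for some $r<R$, and let $\g b$, $F_r$ and $\g h$ be as in Definition~\ref{def:denoise}. Since $4\eta\le1/(3R)$,
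$$
 J_{r+1}\subseteq F_r\subseteq J_r,\qquad\omega_r(b_\alpha)=1\mbox{ on }J_{r+1},\qquad\omega_r(a_\alpha)=0\mbox{ outside }F_r .
$$
In the rest of the induction step, vectors and sums are restricted to $F_r$. We have $\|\g b-\g a\|_2\le\Delta_r$. By \eqref{eq:elem}, $\|\g h(\g u^*)\|_2\le2\Delta_r$, so $\g u^*$ is feasible for \eqref{eq:socp}. Set
$$
 \g d=\g h(\g u^{r+1})-\g h(\g u^*),\qquad\g\zeta=\g a-\g b-\g h(\g u^*).
$$
Then $\|\g d\|_2\le4\Delta_r$, and \eqref{eq:elem} gives $\|\g\zeta\|_2\le2\eta\Delta_r$. The residual in \eqref{eq:socp} equals $-\g\xi-\g\zeta$ at $\g u^*$ and $\g d-\g\xi-\g\zeta$ at $\g u^{r+1}$. Comparing the two costs yields
\begin{equation}\label{eq:basic}
 \|\g d\|^2_{J_{r+1}}\le\sum_\alpha\omega_r(b_\alpha)d_\alpha^2\le2\sum_\alpha\omega_r(b_\alpha)d_\alpha(\xi_\alpha+\zeta_\alpha).
\end{equation}

Let $\chi_\alpha=\omega_r(a_\alpha)a_\alpha/b_\alpha\in[0,2]$. We have $d_{ij}=b_{ij}(v_i+v_j)$ with $\g v=\g u^{r+1}-\g u^*$. So the vector $(\chi_\alpha d_\alpha)_\alpha$, extended by zero, belongs to $V(\omega_r,\tau)$ and has Euclidean norm at most $8\Delta_r$. By Lemma~\ref{lem:family}, the assumption on $\g\xi$ and $\Delta_r\ge\sqrt k$,
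$$
 \Big|\sum_\alpha\chi_\alpha d_\alpha\xi_\alpha\Big|\le8\gamma\sqrt{2k}\,\Delta_r\le12\gamma\Delta_r^2 .
$$
As $\omega_r$ is $3R$-Lipschitz and $b_\alpha\ge1$, we have $|\omega_r(b_\alpha)-\chi_\alpha|\le4R|b_\alpha-a_\alpha|$. Hence
$$
 \Big|\sum_\alpha(\omega_r(b_\alpha)-\chi_\alpha)d_\alpha\xi_\alpha\Big|\le4R\eta\|\g b-\g a\|_2\|\g d\|_2\le16\gamma\Delta_r^2 .
$$
Finally, $\sum_\alpha|d_\alpha\zeta_\alpha|\le8\gamma\Delta_r^2$. Thus \eqref{eq:basic} gives $\|\g d\|^2_{J_{r+1}}\le72\gamma\Delta_r^2$. Since $d_\alpha=b_\alpha\log(m_\alpha(\g u^{r+1})/a_\alpha)$, \eqref{eq:elem} implies
$$
 \|\g m(\g u^{r+1})-\g a\|^2_{J_{r+1}}\le288\gamma\Delta_r^2\le\Delta_r^2/4\le\Delta_{r+1}^2 ,
$$
which proves \eqref{eq:inner}.

Now let $\g b=\g m(\g u^R)$. We have $J_R=\{\alpha:a_\alpha\ge3\}$ and $\|\g b-\g a\|_{J_R}\le\sqrt k$. Outside $J_R$, the vectors $\psi(\g a)$, $\psi'(\g a)$ and $\mathcal T(\tilde{\g z})$ all vanish. Hence $\g g=\g a-\psi(\g a)-\g g'$, where $\g g'$ is supported on $J_R$. There, by Taylor's formula and \eqref{eq:elem},
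$$
 g'_\alpha=\psi(b_\alpha)-\psi(a_\alpha)=\psi'(a_\alpha)\,a_\alpha\log(b_\alpha/a_\alpha)+O\big((b_\alpha-a_\alpha)^2\big),
$$
with an absolute implied constant, because $\psi'$ and $\psi''$ are bounded. The main terms form a vector of $V(\psi',\tau)$ with Euclidean norm $O(\sqrt k)$. The remainders have $\ell_1$-norm $O(k)$. Lemma~\ref{lem:family} and $\|\cdot\|_\F\le\|\cdot\|_1$ now give $\|\g g\|_\F=O(k)$.
\end{proof}

\section{Proof of Theorems~\ref{thm:real} and~\ref{thm:realnoise}}\label{sec:proofs}

Theorem~\ref{thm:real} is the case $\varepsilon=0$ of Theorem~\ref{thm:realnoise}, which we now prove.

\begin{proof}
By Lemmas~\ref{lem:chaos} and~\ref{lem:family} and by linearity, with probability at least $1-\delta$,
\begin{equation}\label{eq:eventreal}
 \|\g D\g E\g D\g g\|_\infty\le C_0\mu L\|\g g\|_\F,\qquad|\g f^T\g D\g E\g D\g g|\le C_0\mu L^2\|\g g\|_\F
\end{equation}
for all $\g g\in\R^M$ and $\g f\in\F$. The rest of the argument is deterministic on this event. Take $c\le\gamma/(16C_0C_1)$ in \eqref{eq:condreal}. Since $R\le4L$, this ensures
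\begin{equation}\label{eq:small}
 2C_0C_1\mu Lk\le\eta/2,\qquad2C_0C_1\mu L^2k\le\gamma/2 .
\end{equation}
In particular, $\|\g B\g D\g f\|_2^2\le1+C_0\mu L^2\le4$ for $\g f\in\F$. We show by induction that
\begin{equation}\label{eq:outer}
 \g z-\hat{\g z}^t=\tau_t\g D\g g^t\quad\mbox{with}\quad\|\g g^t\|_\F\le C_1k .
\end{equation}

For large $\tau$, we have $\psi(\g a^\tau)=\g 0$. So $\g D\g z$ is a multiple of a member of $\F$, and $\|\g D\g z\|_\F\le\|\g z\|_\diamond\le2k\|\g z\|_\infty$. By \eqref{eq:eventreal} and \eqref{eq:small},
\begin{equation}\label{eq:init}
 \|\g B^T\g y-\g z\|_\infty=\|\g E\g z+\g B^T\g e\|_\infty\le\tfrac12\|\g z\|_\infty+\varepsilon .
\end{equation}
Hence $\|\g z\|_\infty\le2\|\g B^T\g y\|_\infty+2\varepsilon$. If this bound is zero, then $\g z=\g 0$ and there is nothing to prove. Otherwise $\|\g z\|_\infty\le\tau_0$, and \eqref{eq:outer} holds for $t=0$.

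Assume \eqref{eq:outer} for some $t$. By \eqref{eq:iter}, $\g z^{t+1}-\g z=\g E(\g z-\hat{\g z}^t)+\g B^T\g e=\tau_{t+1}\g D\g\xi$, where
$$
 \g\xi=\frac{\tau_t}{\tau_{t+1}}\g D\g E\g D\g g^t+\frac1{\tau_{t+1}}\g D\g B^T\g e .
$$
We have $\tau_t\le2\tau_{t+1}$ and $\varepsilon\le\eta\tau_{t+1}/4$. So \eqref{eq:eventreal} and \eqref{eq:small} give
$$
 \|\g\xi\|_\infty\le\eta/2+\eta/4\le\eta,\qquad|\g f^T\g\xi|\le\gamma/2+\eta/2\le\gamma,\quad\forall\g f\in\F .
$$
Lemma~\ref{lem:denoise} with $\tau=\tau_{t+1}$ then yields \eqref{eq:outer} for $t+1$.

The induction also shows that, for all $t\ge1$,
$$
 \|\g z^t-\g z\|_\infty\le\eta\tau_t=\max\{2^{-t}\eta\tau_0,\ \eta\tau_*\}.
$$
By definition, $\eta\tau_*\le8\varepsilon$. By \eqref{eq:init}, $\eta\tau_0\le4\eta\|\g B^T\g y\|_\infty+8\varepsilon\le\|\g z\|_\infty+9\varepsilon$. Both terms of the maximum are therefore at most $2^{-t}\|\g z\|_\infty+8\varepsilon$.
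\end{proof}

\end{document}
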